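\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{eg}{Example}
\newtheorem{alg}{Algorithm}
\newcommand{\md}{\mathcal D}
\newcommand{\Max}{\operatorname{Max}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Multi-Type Resource Allocation with Arbitrary Partial Preferences:\\ Tight Bounds on Envy and Manipulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-type resource allocation, Wang et al.\ showed that probabilistic serial and random priority keep their main guarantees under acyclic CP-nets, while sd-efficiency and sd-envy-freeness conflict under general partial preferences. We extend both positive results to all partial orders. The \emph{box width} of an order is the largest number of maximal bundles in a product set of bundles. We give an sd-efficient and weak-sd-envy-free mechanism under which an agent of box width $w$ is sd-envy-free up to a factor $w$. We also give an ex-post-efficient mechanism that treats equals equally and is sd-strategyproof up to the same factor. Both factors are optimal for every individual order if the number of agents and the integer supplies may vary, and optimal in the worst case over orders of width $w$ at unit supply. With variable supplies, width one is therefore the largest domain that contains the independent CP-nets and supports either exact guarantee. We also show that, at unit supply with at least three agents, CP-nets on a given acyclic graph admit an sd-efficient, sd-envy-free and weak-sd-strategyproof mechanism if and only if the graph has no edge. These three properties become compatible for CP-nets with a common order on types if dominance is tested on all upper sets.
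\end{abstract}

\section{Introduction}

Suppose that a relief agency hands out meal kits, each made of one food and one beverage. A household may know that it wants tea with rice and milk with bread, and yet be unable to rank rice against bread. \emph{How much fairness can an efficient agency still promise to such a household?}

We study this question for \emph{multi-type resource allocation problems (MTRAs)}~\cite{MX}. There are $n$ agents and $p$ types of divisible items. Each agent needs one unit of each type and has a partial order over bundles. Fractional allocations are compared by \emph{stochastic dominance (sd)}.

With one type and linear orders, probabilistic serial (PS) is sd-efficient, sd-envy-free and weak-sd-strategyproof, and random priority (RP) is ex-post-efficient and sd-strategyproof~\cite{AS,BM}. Wang et al.~\cite{W20} introduced multi-type versions, MPS and MRP, for items in unit supply. Their main theorem concerns acyclic CP-nets. On that domain MPS is sd-efficient, sd-envy-free, ordinally fair and upper invariant, and MRP is ex-post-efficient, sd-strategyproof and upper invariant. For unrestricted partial orders, they proved that sd-efficiency and sd-envy-freeness are incompatible.

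This leaves three questions. Where does the possibility end? What can be guaranteed beyond that point? Can another mechanism add weak-sd-strategyproofness, which MPS lacks under CP-nets? The second question is pressing, because a single missing comparison can make the envy under MPS unbounded in ratio (Example~\ref{eg:unbounded}).

\begin{table}[ht]
\centering
\caption{Guarantees under general partial preferences for an agent of box width $w$. ETE is equal treatment of equals and WSEF is weak-sd-envy-freeness. A dash means that no claim is made. The factors $w$ are optimal in the sense of Theorem~\ref{thm:lower}.}\label{tab}
\medskip
\begin{tabular}{lccccc}
\toprule
Mechanism & Efficiency & ETE & WSEF & Envy factor & Manipulation factor\\
\midrule
MPS~\cite{W20} & sd & Y & Y & $\infty$ at $w=2$ & --\\
SPS & sd & Y & N & $w$ & --\\
CPS & sd & Y & Y & $w$ & --\\
\midrule
MRP~\cite{W20} & ex post & Y & Y & -- & $\infty$ at $w=2$\\
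SRP & ex post & Y & -- & -- & $w$\\
\bottomrule
\end{tabular}
\end{table}

\head{Our Contributions.}
One parameter answers the first two questions. A \emph{box} is the set of bundles that can be formed from a given set of items, and the \emph{box width} of a preference is the largest number of maximal bundles in a box. Acyclic CP-nets and linear orders have width one. We propose \emph{spread probabilistic serial} (SPS), \emph{cutoff probabilistic serial} (CPS) and \emph{spread random priority} (SRP); see Table~\ref{tab}. Under general partial preferences, we show in
\begin{itemize}
\item[-] Theorem~\ref{thm:main} that CPS is sd-efficient and weak-sd-envy-free, treats equals equally, and bounds each agent's envy factor by her own box width, whatever the others' preferences are;
\item[-] Theorem~\ref{thm:srp} that SRP is ex-post-efficient, treats equals equally, and bounds each agent's manipulation factor by her box width;
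\item[-] Theorem~\ref{thm:lower} that both factors are optimal, for every order under variable supplies and in the worst case for each width under unit supply; and
\item[-] Corollary~\ref{cor:domain} that, under variable supplies, width one is the largest domain containing the independent CP-nets on which the exact guarantees of~\cite{W20} can be met.
\end{itemize}
For the third question we take unit supply, and show in
\begin{itemize}
\item[-] Theorem~\ref{thm:edge} that for $n\ge3$ a single dependency edge makes sd-efficiency, sd-envy-freeness and weak-sd-strategyproofness incompatible; and
\item[-] Theorem~\ref{thm:tps} that \emph{type-wise probabilistic serial} (TPS) has all three properties when the CP-nets follow a common order on types and dominance is tested on all upper sets.
\end{itemize}

\head{Discussions.}
On profiles of width one with unit supply, SPS and CPS coincide with MPS, and SRP coincides with MRP. Our results thus contain the main theorem of~\cite{W20}. CPS is defined by a fixed point, and we give no efficient algorithm for it. SPS is polynomial in the numbers of agents and bundles, and has every guarantee of Theorem~\ref{thm:main} except weak-sd-envy-freeness. Neither mechanism is always decomposable, which is unavoidable even for linear orders~\cite{Guo}. For widths above one we do not claim that SRP keeps the weak-sd-strategyproofness of MRP. Finally, the order-by-order lower bound uses supplies other than one, including zero. We do not determine the maximal domain at unit supply.

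\section{Related Work}

The closest work is~\cite{W20}. Its journal version~\cite{W23} adds a second domain with positive results, the bundle nets. Guo et al.~\cite{Guo} prove that MPS is sd-envy-free under linear orders and weak-sd-strategyproof under unconditional lexicographic orders. These results concern particular domains and give no bound on envy outside them. Eating mechanisms for linearly ordered bundles also appear in~\cite{SV,NPV}. Katta and Sethuraman~\cite{KS} allow ties. Ties behave differently from incomparabilities, since an agent may envy the share of each of two incomparable bundles separately.

CPS uses the pseudo-market idea of Hylland and Zeckhauser~\cite{HZ}: agents choose from a common menu, which is adjusted until the market clears. Nguyen, Teytelboym and Vardi~\cite{NTV} develop this idea for linearly ordered bundles, with prices and random budgets. Our menus are described by exhaustion times, and each agent's choice is subject to lower bounds on her upper contour sets.

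Kojima~\cite{Koj} shows that the three properties of PS are incompatible under multi-unit demand. Schulman and Vazirani~\cite{SV} and Saban and Sethuraman~\cite{SS} relate manipulation to items whose supply is below an agent's demand. Our two strategyproofness impossibilities borrow the pattern of manipulation in Kojima's argument. At unit supply no item is that scarce, so the new step is to make efficiency and envy-freeness force a scarce remainder.

\subsection{CP-net Preferences}
CP-nets are due to Boutilier et al.~\cite{CP}. Proposition~1 of~\cite{W20} says, in our terms, that acyclic CP-nets have box width one. This condition is an analogue for partial orders of the unique sink property for grids~\cite{GMR}. A common order on types is a standard assumption in sequential voting~\cite{LX}. Sikdar et al.~\cite{Seq} use it to compose deterministic strategyproof and non-bossy mechanisms. TPS follows their plan for fractional assignments, with the weighted eating procedure of~\cite{SV} at each stage.

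\section{Preliminaries}

An MTRA has agents $N=\{1,\dots,n\}$ and items $M=D_1\cup\dots\cup D_p$, partitioned into $p$ types. Item $o$ has an integer supply $s_o\ge0$, and $\sum_{o\in D_i}s_o=n$ for each $i$. \emph{Unit supply}, the model of~\cite{W20}, means that every $s_o$ is $1$.

\head{Bundles and Partial Preferences.}
The set of bundles is $\md=D_1\times\dots\times D_p$. Agent $j$ has a strict partial order $\succ_j$ on $\md$, and $R=(\succ_j)_{j\in N}$ is the profile. Her \emph{upper contour set} at $x$ is $U_j(x)=\{x\}\cup\{y:y\succ_jx\}$. An \emph{upper set} is a union of upper contour sets. We write $\Max_j(X)$ for the set of $\succ_j$-maximal elements of $X\subseteq\md$.

\head{Acyclic CP-nets.}
An acyclic CP-net has an acyclic dependency graph on the types. For each type $i$ and each choice of items for its parents, it has a linear order on $D_i$, called a \emph{row}. An \emph{improving flip} replaces one item of a bundle by a better item in the applicable row. Then $y\succ x$ means that a nonempty sequence of improving flips leads from $x$ to $y$. A CP-net is \emph{independent} if its graph has no edge.

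\begin{dfn}[box width]
A \emph{box} is a set $B_1\times\dots\times B_p$ with $\emptyset\ne B_i\subseteq D_i$. The \emph{box width} $w_j$ of $\succ_j$ is the maximum of $|\Max_j(B)|$ over all boxes $B$.
\end{dfn}

\begin{prop}\label{prop:width}
(i) Linear orders and acyclic CP-nets have box width one, and adding comparisons to an order never increases its box width.
(ii) If the rows of type $i$ in an acyclic CP-net are allowed to be partial orders with antichains of size at most $k_i$, the box width is at most $\prod_ik_i$.
(iii) An order has box width one if and only if, for any two incomparable bundles $x,y$, some bundle in $\prod_i\{x_i,y_i\}$ is preferred to $x$ or to $y$.
\end{prop}

Proofs omitted from the main text are in the Appendix. Width one goes beyond the two familiar classes. On $\{0,1\}^2$, put $00$ first, $11$ second, and $01,10$ incomparable at the bottom. This order has width one by (iii). It is not linear, and it extends no acyclic CP-net because the ranking of each type depends on the other.

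\head{Assignments.}
An \emph{assignment} $P$ gives each agent $j$ a probability vector $P_j$ on $\md$, such that $\sum_j\sum_{x\ni o}P_j(x)=s_o$ for every item $o$. For a vector $q$ we write $q(X)=\sum_{x\in X}q(x)$. Agent $j$ \emph{holds} $x$ if $P_j(x)>0$. An assignment is \emph{discrete} if each agent holds one bundle, and \emph{decomposable} if it is a mixture of discrete assignments. A \emph{mechanism} $\Phi$ maps the profiles of its domain to assignments.

\head{Stochastic Dominance.}
As in~\cite{W20}, $q$ \emph{dominates} $q'$ for agent $j$ if $q(U_j(x))\ge q'(U_j(x))$ for all $x$. The numbers $q(U_j(x))$ determine $q$, by induction along a linear extension of $\succ_j$.

\head{Desirable Properties.}
An assignment $P$ is
(i) \emph{sd-efficient} if there is no assignment $Q\ne P$ with $Q_j$ dominating $P_j$ for every $j$;
(ii) \emph{ex-post-efficient} if it is a mixture of sd-efficient discrete assignments;
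(iii) \emph{$\alpha$-sd-envy-free for $j$} if $P_k(U_j(x))\le\alpha P_j(U_j(x))$ for all $k,x$;
(iv) \emph{weak-sd-envy-free} if $P_k$ dominates $P_j$ for $j$ only when $P_k=P_j$; and
(v) \emph{ordinally fair} if $P_j(U_j(x))\le P_k(U_k(x))$ for all $k$ whenever $j$ holds $x$.
It \emph{treats equals equally} if $\succ_j=\succ_k$ implies $P_j=P_k$. A mechanism has one of these properties if all its outputs do.

Let $P=\Phi(R)$, and let $P'$ be the output after agent $j$ alone changes her report within the domain. The mechanism is \emph{$\alpha$-sd-strategyproof for $\succ_j$} if always $P'_j(U_j(x))\le\alpha P_j(U_j(x))$ for all $x$. It is \emph{weak-sd-strategyproof} if $P'_j$ dominates $P_j$ for $j$ only when $P'_j=P_j$. Taking $\alpha=1$ for everyone gives \emph{sd-envy-freeness} and \emph{sd-strategyproofness}.

Finally, suppose that the new upper contour set at $x$ arises from $U_j(x)$ by deleting only bundles that $j$ does not hold in $P$, and that her two orders agree on this new set. The mechanism is \emph{upper invariant}~\cite{Has,W20} if this always implies $P'_k(x)=P_k(x)$ for all $k$.

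\section{Mechanisms for MTRAs with Partial Preferences}

MPS and MRP first extend each partial order to a linear order. In MPS all agents then eat their first available bundle at unit speed. In MRP they pick their first available bundle in a uniformly random order. A fixed linear extension can neglect a maximal bundle entirely.

\begin{eg}\label{eg:unbounded}
There are two agents and two items $a,b$ of one type. Agent 1 does not compare them, and her extension puts $a$ first. Agent 2 prefers $b$. Both mechanisms give $a$ to agent 1 and $b$ to agent 2. Agent 1 has none of $U_1(b)=\{b\}$, agent 2 has all of it, and agent 1 would get half by reporting $b\succ a$. So neither mechanism has a finite envy or manipulation factor at width two.
\end{eg}

Our first two mechanisms treat all maximal bundles alike. A bundle is \emph{available} if each of its items has positive remaining supply.

\begin{alg}[SRP]
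Order the agents uniformly at random. In her turn, agent $j$ receives one unit of a uniformly random member of $\Max_j(B)$, where $B$ is the box of available bundles. Output the expected assignment.
\end{alg}

\begin{alg}[SPS]
At each time $t\in[0,1)$, let $B$ be the box of available bundles. Each agent $j$ eats every member of $\Max_j(B)$ at speed $1/|\Max_j(B)|$. Output the amounts eaten.
\end{alg}

In SPS each type has $n(1-t)$ units left at time $t$, so $B$ is nonempty and the output is an assignment. The speeds change only when an item runs out. Hence there are at most $|M|$ rounds, and the number of arithmetic operations is polynomial in $n$ and $|\md|$. However, SPS loses a property that MPS has.

\begin{eg}\label{eg:sps}
Items $a,b,c$ of one type have supplies $2,3,4$. Six agents report only $a\succ c$, and three report $a\succ b\succ c$. The items run out at times $\frac13,\frac23,1$. The six agents receive $(\frac16,\frac13,\frac12)$ and the other three receive $(\frac13,\frac13,\frac13)$. The second vector dominates the first on the sets $\{a\},\{b\},\{a,c\}$. So SPS is not weak-sd-envy-free.
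\end{eg}

The six agents spend time on $b$ early, although $b$ will outlast $a$. To repair this, we let agents plan against the exhaustion times. For \emph{cutoffs} $\tau\in[0,1]^M$, put
\[
\tau(x)=\min_{o\in x}\tau_o,\qquad \tau(X)=\max_{x\in X}\tau(x),\qquad\tau(\emptyset)=0 .
\]
Let $K_j(\tau)$ be the set of vectors $q\ge0$ on $\md$ with $q(\md)=\tau(\md)$ such that
\begin{align}
q(X)&\le\tau(X)&&\text{for all }X\subseteq\md,\label{eq:menu}\\
w_j\,q(U_j(x))&\ge\tau(x)&&\text{for all }x\in\md.\label{eq:floor}
\end{align}
Condition~\eqref{eq:menu} is a menu common to all agents, and~\eqref{eq:floor} is agent $j$'s guarantee. Her \emph{demand} $d_j(\tau)$ is the maximizer over $K_j(\tau)$ of
\[
\varphi_j(q)=\sum_{x\in\md}\sqrt{q(U_j(x))}.
\]
The cutoffs \emph{clear} if the demands form an assignment.

\begin{prop}\label{prop:exist}
For every profile, each demand exists and is unique, and clearing cutoffs exist. If $P$ is the output of SPS and $\tau$ lists its exhaustion times, then $P_j\in K_j(\tau)$ for all $j$. If moreover all box widths are one, then $d_j(\tau)=P_j$ for all $j$.
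\end{prop}

\begin{alg}[CPS]
Select clearing cutoffs $\tau$, taking the exhaustion times of SPS if all box widths are one. Give $d_j(\tau)$ to each agent $j$.
\end{alg}

At width one, the only maximal bundle of a box comes first in every linear extension. This is why the new mechanisms then reduce to MPS and MRP.

\section{Properties under General Partial Preferences}

\begin{thm}\label{thm:main}
For every profile of partial orders and every supply, the output $P$ of CPS is sd-efficient and weak-sd-envy-free, and treats equals equally. Moreover, for all agents $j,k$,
\begin{align}
P_k(W)&\le w_j\,P_j(W)&&\text{for every upper set $W$ of $\succ_j$},\label{eq:envy}\\
P_j(U_j(x))&\le w_k\,P_k(U_k(x))&&\text{for every bundle $x$ held by $j$}.\label{eq:of}
\end{align}
SPS has all these properties except weak-sd-envy-freeness.
\end{thm}

In particular, an agent of width one envies nobody, however incomplete the other preferences are. A nonnegative utility function that is monotone in $\succ_j$ is a nonnegative combination of indicators of upper sets. So~\eqref{eq:envy} bounds envy by $w_j$ for all such utilities at once.

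Efficiency rests on a cutoff form of the generalized-cycle argument of~\cite{W20}.

\begin{lem}\label{lem:eff}
An assignment $P$ is sd-efficient if there are cutoffs $\tau$ such that
\begin{equation}\label{eq:support}
P_j(x)>0\ \text{ and }\ y\succ_jx\quad\Longrightarrow\quad\tau(y)<\tau(x).
\end{equation}
\end{lem}

\begin{proof}
Suppose that $Q\ne P$ dominates $P$ for every agent. Choose $(j,x)$ with $Q_j(x)\ne P_j(x)$ and $\tau(x)$ smallest. If $Q_k(z)<P_k(z)$, dominance at $U_k(z)$ gives some $y\succ_kz$ with $Q_k(y)>P_k(y)$. Then $\tau(x)\le\tau(y)<\tau(z)$. So no share of a bundle $z$ with $\tau(z)\le\tau(x)$ decreases, and in particular $Q_j(x)>P_j(x)$. Take $o\in x$ with $\tau_o=\tau(x)$. Every bundle $z\ni o$ has $\tau(z)\le\tau(x)$. Hence $Q$ uses more of $o$ than $P$ does, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau$ be the selected cutoffs for CPS, or the exhaustion times for SPS. In both cases $P_j\in K_j(\tau)$ for all $j$, and agents with equal orders receive equal vectors.

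\emph{(1) sd-efficiency.} We verify~\eqref{eq:support}. In SPS, a bundle $x$ held by $j$ is maximal among the available bundles at some time $t<\tau(x)$. Every $y\succ_jx$ then has $\tau(y)\le t$.

In CPS, suppose that $j$ holds $x$, that $y\succ_jx$, and that $\tau(y)\ge\tau(x)$. Let $q$ arise from $P_j$ by moving the share of $x$ to $y$. If $X$ contains $y$ but not $x$, then
\[
q(X)=P_j(X\cup\{x\})\le\tau(X\cup\{x\})=\tau(X).
\]
For all other sets $q(X)\le P_j(X)$. So $q$ satisfies~\eqref{eq:menu}. Every upper contour set containing $x$ contains $y$, so none loses mass, and $U_j(y)$ gains. Thus $q\in K_j(\tau)$ and $\varphi_j(q)>\varphi_j(P_j)$, a contradiction.

\emph{(2) Envy.} Let $x$ attain $\tau(W)$ in a nonempty upper set $W$ of $\succ_j$. Since $U_j(x)\subseteq W$,
\[
P_k(W)\le\tau(W)=\tau(x)\le w_jP_j(U_j(x))\le w_jP_j(W).
\]

\emph{(3) Ordinal fairness.} If $j$ holds $x$, then $\tau(U_j(x))=\tau(x)$ by~\eqref{eq:support}. Hence $P_j(U_j(x))\le\tau(x)\le w_kP_k(U_k(x))$.

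\emph{(4) Weak-sd-envy-freeness of CPS.} Suppose that $P_k$ dominates $P_j$ for $j$. The vector $P_k$ has the same total as $P_j$ and satisfies~\eqref{eq:menu}. By dominance it also satisfies $j$'s constraints~\eqref{eq:floor}. So $P_k\in K_j(\tau)$ and $\varphi_j(P_k)\ge\varphi_j(P_j)$. The demand is unique, so $P_k=P_j$.
\end{proof}

\begin{thm}\label{thm:srp}
Under general partial preferences and any supply, SRP is ex-post-efficient and decomposable, treats equals equally, and is $w_j$-sd-strategyproof for every order $\succ_j$.
\end{thm}

\begin{proof}
Equal treatment follows from symmetry. Fix a realization. Let $\tau_o=r/n$ if the last unit of $o$ is taken in turn $r$, and $\tau_o=0$ if $s_o=0$. The bundle taken in turn $r$ has cutoff at least $r/n$. Every bundle that its owner prefers was already unavailable, and so has a smaller cutoff. By Lemma~\ref{lem:eff} the realization is sd-efficient.

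The distribution of the box $B$ that agent $j$ faces does not depend on her report. Let $U$ be one of her true upper contour sets, and let $\gamma=\Pr[B\cap U\ne\emptyset]$. No report gives her more than $\gamma$ of $U$. If $B$ meets $U$, so does $\Max_j(B)$. Hence the truth gives her at least $\gamma/w_j$.
\end{proof}

Both factors are the best possible.

\begin{thm}\label{thm:lower}
Let $\succ_1$ be any partial order of box width $w$, and let $1\le\alpha<w$. There are a number of agents, integer supplies, and independent CP-nets for the agents other than 1, such that:
\begin{enumerate}
\item[(a)] no sd-efficient or ex-post-efficient assignment is $\alpha$-sd-envy-free for agent 1;
\item[(b)] on any domain containing $\succ_1$ and the independent CP-nets, no sd-efficient or ex-post-efficient mechanism that treats equals equally is $\alpha$-sd-strategyproof for $\succ_1$.
\end{enumerate}
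Moreover, for all $p\ge1$, all integers $w$ and all $1\le\alpha<w$, statements (a) and (b) hold in some unit-supply MTRA with $p$ types, for some order $\succ_1$ of box width $w$.
\end{thm}

The proof lets $w$ large groups each want a different maximal bundle of agent 1. Efficiency gives each group nearly all that it wants, whereas agent 1 has at most $1/w$ of one of these bundles. Taking $\alpha=1$ locates the boundary between the possibility and the impossibility in~\cite{W20}.

\begin{cor}\label{cor:domain}
Fix the items and a domain of partial orders that contains all independent CP-nets. The following are equivalent.
\begin{enumerate}
\item[(i)] Every order in the domain has box width one.
\item[(ii)] For every $n$ and every supply, some mechanism is sd-efficient and sd-envy-free.
\item[(iii)] For every $n$ and every supply, some mechanism is ex-post-efficient and sd-strategyproof and treats equals equally.
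\end{enumerate}
On such a domain, SPS and CPS coincide and are also ordinally fair and upper invariant, and SRP is upper invariant.
\end{cor}

\section{Properties under Acyclic CP-net Preferences}

Supplies are unit throughout this section. Wang et al.~\cite{W20} prove that MPS is sd-efficient, sd-envy-free and weak-sd-strategyproof under independent CP-nets. They also exhibit a manipulation of MPS when there is a dependency edge. We show that no other mechanism does better.

\begin{thm}\label{thm:edge}
Let $n\ge3$, let supplies be unit, and let $G$ be an acyclic graph on the types. On the domain of CP-nets whose dependency graphs are subgraphs of $G$, an sd-efficient, sd-envy-free and weak-sd-strategyproof mechanism exists if and only if $G$ has no edge.
\end{thm}

The proof uses a feature of testing dominance only on upper contour sets: an agent can improve by recombining her own items. The usual stochastic order on a partially ordered set~\cite{KKO} instead requires $q(W)\ge q'(W)$ for \emph{all} upper sets $W$. We call the resulting properties the \emph{upper-set versions}. Envy-freeness becomes stronger, while efficiency and weak strategyproofness become weaker. For linear orders nothing changes.

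Call a CP-net \emph{ordered} if all its edges go from a type to a later type in the order $1,\dots,p$. Its \emph{lexicographic extension} compares two bundles by the applicable row at the first type where they differ.

\begin{alg}[TPS]
Process the types $i=1,\dots,p$ in turn. Let $P_j(z)$ be agent $j$'s share of the prefix $z\in D_1\times\dots\times D_{i-1}$, where the empty prefix has share 1. Create an \emph{eater} $(j,z)$ whenever $P_j(z)>0$. For one unit of time, this eater consumes at speed $P_j(z)$ the best available item of $D_i$ in $j$'s row for $z$. Let $P_j(z,o)$ be the amount of $o$ that it consumes.
\end{alg}

\begin{thm}\label{thm:tps}
At unit supply, on the domain of ordered CP-nets, TPS satisfies the upper-set versions of sd-efficiency, sd-envy-freeness and weak-sd-strategyproofness. On the domain of their lexicographic extensions, it satisfies the three properties as originally defined.
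\end{thm}

Under neither notion of dominance does this extend to all orders of width one.

\begin{prop}\label{prop:linear}
At unit supply with $n\ge4$ and $p\ge3$, no mechanism on the domain of linear orders is sd-efficient, sd-envy-free and weak-sd-strategyproof.
\end{prop}

\section{Conclusion and Future Work}

When supplies may vary, the box width of a partial order is exactly its optimal envy factor under efficiency. It is also its optimal manipulation factor under ex-post-efficiency and equal treatment of equals. We leave open whether all the guarantees of CPS can be obtained in polynomial time, and which domains are maximal at unit supply. It is also open whether Theorem~\ref{thm:tps} has an analogue for acyclic CP-nets without a common order on types.

\begin{thebibliography}{99}\small
\bibitem{AS} A. Abdulkadiro\u{g}lu and T. S\"onmez. Random serial dictatorship and the core from random endowments in house allocation problems. \emph{Econometrica} 66, 1998.
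\bibitem{BM} A. Bogomolnaia and H. Moulin. A new solution to the random assignment problem. \emph{J. Econ. Theory} 100, 2001.
\bibitem{CP} C. Boutilier, R. Brafman, C. Domshlak, H. Hoos and D. Poole. CP-nets: A tool for representing and reasoning with conditional ceteris paribus preference statements. \emph{JAIR} 21, 2004.
\bibitem{GMR} B. G\"artner, W. Morris and L. R\"ust. Unique sink orientations of grids. \emph{Algorithmica} 51, 2008.
\bibitem{Guo} X. Guo, S. Sikdar, H. Wang, L. Xia, Y. Cao and H. Wang. Probabilistic serial mechanism for multi-type resource allocation. \emph{Auton. Agents Multi-Agent Syst.} 35, 2021. arXiv:2004.12062.
\bibitem{Has} T. Hashimoto, D. Hirata, O. Kesten, M. Kurino and M. U. \"Unver. Two axiomatic approaches to the probabilistic serial mechanism. \emph{Theor. Econ.} 9, 2014.
\bibitem{Hof} A. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49, 1952.
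\bibitem{HZ} A. Hylland and R. Zeckhauser. The efficient allocation of individuals to positions. \emph{J. Polit. Econ.} 87, 1979.
\bibitem{KKO} T. Kamae, U. Krengel and G. O'Brien. Stochastic inequalities on partially ordered spaces. \emph{Ann. Probab.} 5, 1977.
\bibitem{KS} A.-K. Katta and J. Sethuraman. A solution to the random assignment problem on the full preference domain. \emph{J. Econ. Theory} 131, 2006.
\bibitem{Koj} F. Kojima. Random assignment of multiple indivisible objects. \emph{Math. Soc. Sci.} 57, 2009.
\bibitem{LX} J. Lang and L. Xia. Sequential composition of voting rules in multi-issue domains. \emph{Math. Soc. Sci.} 57, 2009.
\bibitem{MX} E. Mackin and L. Xia. Allocating indivisible items in categorized domains. \emph{IJCAI}, 2016.
\bibitem{McL} A. McLennan. Ordinal efficiency and the polyhedral separating hyperplane theorem. \emph{J. Econ. Theory} 105, 2002.
\bibitem{NPV} T. Nguyen, A. Peivandi and R. Vohra. Assignment problems with complementarities. \emph{J. Econ. Theory} 165, 2016.
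\bibitem{NTV} T. Nguyen, A. Teytelboym and S. Vardi. Efficiency, envy, and incentives in combinatorial assignment. arXiv:2509.13198, 2025.
\bibitem{SS} D. Saban and J. Sethuraman. A note on object allocation under lexicographic preferences. \emph{J. Math. Econ.} 50, 2014.
\bibitem{SV} L. Schulman and V. Vazirani. Allocation of divisible goods under lexicographic preferences. arXiv:1206.4366.
\bibitem{Seq} S. Sikdar, X. Guo, H. Wang, L. Xia and Y. Cao. Sequential mechanisms for multi-type resource allocation. arXiv:2101.12522, 2021.
\bibitem{W20} H. Wang, S. Sikdar, X. Guo, L. Xia, Y. Cao and H. Wang. Multi-type resource allocation with partial preferences. \emph{AAAI}, 2020. We refer to the version arXiv:1906.06836.
\bibitem{W23} H. Wang, S. Sikdar, X. Guo, L. Xia, Y. Cao and H. Wang. Multi resource allocation with partial preferences. \emph{Artif. Intell.} 314, 2023.
\end{thebibliography}

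\appendix
\section{Appendix}

\paragraph{Proof of Proposition~\ref{prop:width}.}
For (ii), let $x$ be maximal in a box $B$. Each $x_i$ is maximal in $B_i$ for the row selected by its parents, since otherwise an improving flip stays in $B$. Choosing the items in a topological order of the types leaves at most $k_i$ options for $x_i$. The case $k_1=\dots=k_p=1$ gives the claim on CP-nets in (i), and shows that the greatest bundle of a box is found greedily. The rest of (i) is immediate.

For (iii), two maximal bundles $x,y$ of a box are incomparable and stay maximal in the sub-box $\prod_i\{x_i,y_i\}$, so they violate the condition. Conversely, a pair that violates it is a pair of maximal bundles of that sub-box. \qed

\paragraph{Proof of Proposition~\ref{prop:exist}.}
\emph{(1) $K_j(\tau)$ is nonempty.} The set $B^t=\{x:\tau(x)>t\}$ is a box for $t<\tau(\md)$ and is empty afterwards. Let $\sigma_j$ be the integral, over $t\in[0,\tau(\md))$, of the uniform distribution on $\Max_j(B^t)$. Its total is $\tau(\md)$. A set $X$ gains mass only while $t<\tau(X)$, which gives~\eqref{eq:menu}. For $t<\tau(x)$, some member of $\Max_j(B^t)$ lies in $U_j(x)$ and has weight at least $1/w_j$, which gives~\eqref{eq:floor}. So $\sigma_j\in K_j(\tau)$. If $\tau$ lists the exhaustion times of SPS, with $\tau_o=0$ when $s_o=0$, then $\sigma_j$ is what $j$ eats.

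If $w_j=1$ and $q\in K_j(\tau)$, apply~\eqref{eq:floor} at a bundle attaining $\tau(U_j(x))$. With~\eqref{eq:menu} this gives $q(U_j(x))=\tau(U_j(x))$ for every $x$. Hence $K_j(\tau)=\{\sigma_j\}$.

\emph{(2) Demands are unique and continuous.} The set $K_j(\tau)$ is a polytope. The linear map $q\mapsto(q(U_j(x)))_x$ is injective, so the continuous function $\varphi_j$ is strictly concave and has a unique maximizer.

We can write $K_j(\tau)=\{q:Aq\le b(\tau)\}$, with $A$ fixed and $b$ continuous. Hoffman's bound~\cite{Hof} says that the distance from $q$ to a nonempty polyhedron $\{q':Aq'\le b\}$ is at most $c_A\|(Aq-b)^+\|$, where $c_A$ depends only on $A$. Thus $K_j$ is continuous in the Hausdorff metric. By Berge's maximum theorem, $d_j$ is continuous.

\emph{(3) Clearing.} Let $e_o(\tau)=\sum_j\sum_{x\ni o}d_j(\tau)(x)$. By Brouwer's theorem, the map
\[
\tau\mapsto\bigl(\min\{1,\max\{0,\tau_o+s_o-e_o(\tau)\}\}\bigr)_{o\in M}
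\]
has a fixed point $\tau$. If $e_o>s_o$ there, then $\tau_o=0$, and~\eqref{eq:menu} gives $e_o=0$, a contradiction. So $e_o\le s_o$ for all $o$, and the fixed-point equation forces equality whenever $\tau_o<1$.

For each type $i$ we have $\sum_{o\in D_i}e_o=n\tau(\md)$. If $\tau(\md)<1$, then in some type all cutoffs are below 1, and the sum for that type equals $n$, a contradiction. Hence $\tau(\md)=1$. The demands are then probability vectors, and comparing the sums gives $e_o=s_o$ for every $o$. \qed

\bigskip
The next lemma is a standard separation argument; compare~\cite{McL,NTV}. Let $\chi(x)\in\{0,1\}^M$ be the incidence vector of a bundle $x$. For prices $\pi\in\mathbb R^M$, write $\pi(x)=\pi\cdot\chi(x)$.

\begin{lem}\label{lem:price}
If $P$ is sd-efficient, there are prices with $\pi(y)>\pi(x)$ whenever some agent $j$ holds $x$ and $y\succ_jx$.
\end{lem}

\begin{proof}
Otherwise, by Gordan's theorem, some nontrivial nonnegative combination of the vectors $\chi(y)-\chi(x)$, indexed by such triples $(j,x,y)$, is zero. Move small shares from $x$ to $y$ in these proportions. The result is an assignment in which no upper contour set loses mass and some upper contour set gains. This contradicts sd-efficiency.
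\end{proof}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Both constructions have agent 1 and groups $N_1,\dots,N_w$ of $m$ agents each. The members of a group share an independent CP-net. We find upper contour sets $X_1,\dots,X_w$ of $\succ_1$ with $\sum_rP_1(X_r)\le1$ in every assignment. We also find a constant $C$, independent of $m$, such that for any report of agent 1 every sd-efficient assignment satisfies
\begin{equation}\label{eq:group}
\sum_{k\in N_r}\bigl(1-P_k(X_r)\bigr)\le C\qquad(r=1,\dots,w).
\end{equation}

These two facts suffice. By linearity, \eqref{eq:group} also holds for ex-post-efficient assignments. Take $m$ with $1-C/m>\alpha/w$. Given the assignment at the true profile, take $r$ with $P_1(X_r)\le1/w$. Some member of $N_r$ has at least $1-C/m>\alpha P_1(X_r)$ of $X_r$, which proves (a). If agent 1 reports the CP-net of $N_r$, equal treatment gives her the same vector as all its members. By~\eqref{eq:group} she then has at least $1-C/m$ of $X_r$, which proves (b).

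\emph{(1) An arbitrary order.} Let $x^1,\dots,x^w$ be the maximal bundles of a box $B$ that attains the width. Group $N_r$ has an independent CP-net with greatest bundle $x^r$. The supply vector is $\chi(x^1)+m\sum_r\chi(x^r)$. Only bundles of $B$ can be held. For $X_r=U_1(x^r)$ we have $X_r\cap B=\{x^r\}$, so $\sum_rP_1(X_r)\le1$.

For an sd-efficient $P$, let $S$ be the set of pairs $(r,z)$ such that $z\ne x^r$ and a member of $N_r$ holds $z$. By Lemma~\ref{lem:price} and scaling, some prices satisfy $\pi(x^r)-\pi(z)\ge1$ for all $(r,z)\in S$. This condition depends only on $S$. Fix one such vector $\pi_S$ for each subset $S$ of $\{1,\dots,w\}\times\md$ that admits one. Since the whole supply is assigned,
\begin{align*}
\sum_r\sum_{k\in N_r}\bigl(1-P_k(x^r)\bigr)
&\le\sum_r\sum_{k\in N_r}\sum_zP_k(z)\bigl(\pi_S(x^r)-\pi_S(z)\bigr)\\
&=\sum_zP_1(z)\pi_S(z)-\pi_S(x^1).
\end{align*}
So~\eqref{eq:group} holds with $C=2\max_{S,z}|\pi_S(z)|$, which does not depend on $m$.

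\emph{(2) Unit supply.} Let $n=wm+1$. Partition $D_1$ into a singleton $C_0$ and sets $C_1,\dots,C_w$ of size $m$. Make $C_1,\dots,C_w$ mutually incomparable chains, and put the item of $C_0$ below them all. Let $\succ_1$ be the product of this order with linear orders on the other types. Its box width is $w$. The sets $X_r=C_r\times D_2\times\dots\times D_p$, for $r\ge1$, are disjoint upper contour sets. Group $N_r$ ranks the items of $C_r$ first in type 1.

Put $N_0=\{1\}$. For $r\ne r'$, let the flow from $r$ to $r'$ be the amount of $C_{r'}$ held by $N_r$. Since $|N_r|=|C_r|$, this is a circulation, and it decomposes into simple cycles. Along a cycle that avoids 0, one agent from each group could pass a small amount of a type-1 item to the next. Each would make an improving flip, contradicting sd-efficiency. So all cycles pass through 0, and their total weight is at most 1. The flow out of any $r$ is therefore at most 1, which is~\eqref{eq:group} with $C=1$. \qed

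\paragraph{Proof of Corollary~\ref{cor:domain}.}
Theorems~\ref{thm:main} and~\ref{thm:srp} show that (i) implies (ii), (iii) and ordinal fairness. Theorem~\ref{thm:lower} with $\alpha=1$ gives the converses.

For upper invariance, the argument of~\cite{W20} needs only width one. Let agent $j$ change her report at $x$ as in the definition. Let $B\ni x$ be a box that she faces when truthful, and let $y,y'$ be its greatest bundles in her old and new orders. She holds $y$ and $y\in U_j(x)$, so $y$ lies in the new upper contour set at $x$. So does $y'$. The two orders agree on that set, and hence $y=y'$. The two runs of SPS therefore agree for as long as $x$ is available. The same holds for SRP under each order of the agents. Nobody's share of $x$ changes. \qed

\paragraph{Proof of Theorem~\ref{thm:edge}.}
If $G$ has no edge, MPS has the three properties~\cite{W20}. Otherwise, suppose that a mechanism has them, and number the types so that $G$ has an edge from type 1 to type 2. We first take $n=3$ and $p=2$.

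Let the foods be $D_1=\{f,g,h\}$ and the beverages $D_2=\{a,b,c\}$. We use the following CP-nets, with items listed from best to worst.
\[
\begin{array}{cccc}
\toprule
&\text{foods}&\text{first row (given $f$)}&\text{second row (given $g$ or $h$)}\\
\midrule
\succ_1&fgh&abc&abc\\
\succ_1'&fgh&acb&bac\\
\succ_2&fhg&acb&bca\\
\succ_2'&fhg&acb&bac\\
\succ_3&fhg&cab&bca\\
\bottomrule
\end{array}
\]
Let $R=(\succ_1,\succ_2,\succ_3)$, $R'=(\succ_1',\succ_2,\succ_3)$ and $R''=(\succ_1,\succ_2',\succ_3)$.

The upper contour set at $(f,o)$ is $\{f\}$ times the initial segment of the first row ending at $o$. For $v\in\{g,h\}$, the upper contour set at $(v,o)$ is
\begin{equation}\label{eq:ucs}
(\{f\}\times\overline V)\ \cup\ \bigl(\{v'\in\{g,h\}:v'\succeq v\}\times V\bigr).
\end{equation}
Here $V$ is the initial segment of the second row ending at $o$, and $\overline V$ is the shortest initial segment of the first row containing $V$.

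Multiply all shares by 3, so that each agent and each item has mass 3. Let $u_j(o)$ be agent $j$'s mass of $(f,o)$, and let $\ell_j(o)$ be her mass of $\{g,h\}\times\{o\}$. A \emph{swap} is an exchange of small amounts of two items of one type that is an improving flip for both agents involved. Efficiency rules out swaps.

\emph{(1) Facts common to the three profiles.} The set $\{f\}\times D_2$ is an upper contour set for everyone, so each agent has mass 1 of $f$. The set $\{f,h\}\times D_2$ is one for agents 2 and 3. They therefore have equal masses of $h$, at most $3/2$, and both hold $g$. Then agent 1 holds no $h$, or there is a swap. So agent 1 has mass 2 of $g$, and agents 2 and 3 each have $3/2$ of $h$ and $1/2$ of $g$.

In every CP-net other than $\succ_1$, the item $b$ starts the second row and ends the first. Then $\overline V=D_2$ in~\eqref{eq:ucs}. For an agent $j$ with such a report, envy-freeness gives
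\begin{equation}\label{eq:lower}
\ell_j(V)\ge\ell_k(V)\quad\text{for all $k$ and all initial segments $V$ of $j$'s second row.}
\end{equation}

\emph{(2) The profile $R'$.} By~\eqref{eq:lower}, the three numbers $\ell_j(b)$ are equal, and so at most 1. Hence $\ell_j(\{a,c\})>0$ for all $j$. An agent holding $(f,b)$ could then swap with another agent. So all $u_j(b)$ are 0 and all $\ell_j(b)$ are 1.

Suppose that agent 1 holds $c$. She prefers $a$ to $c$ in both rows, so the absence of swaps gives $u_3(a)=\ell_2(a)=\ell_3(a)=0$. The total mass of $a$ is then $u_1(a)+\ell_1(a)+u_2(a)<2+1$, which is impossible. Thus at $R'$ agent 1 has mass 1 of each of $(f,a)$, $(g,a)$ and $(g,b)$.

\emph{(3) Facts common to $R$ and $R''$.} The upper contour sets of $\succ_1$ are the products of initial segments. One of them is $D_1\times\{a\}$, so envy-freeness gives $u_1(a)+\ell_1(a)\ge1$.

If $u_1(a)<1$, agent 1 therefore holds both $(g,a)$ and some $(f,o)$ with $o\ne a$. Recombine small equal amounts of these into $(f,a)$ and $(g,o)$. A product of initial segments that contains one old bundle contains $(f,a)$. If it contains both old bundles, it contains both new ones. So no upper contour set loses mass, contradicting efficiency.

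Hence $u_1(a)=1$. Since $(f,a)$ is also agent 2's greatest bundle, $u_2(a)=1$. Together with~\eqref{eq:lower} we obtain
\[
\ell_1(a)\le1,\qquad \beta:=\ell_2(b)=\ell_3(b)\ge\ell_1(b).
\]

\emph{(4) The profile $R$.} Agent 1's allocation at $R'$ dominates her allocation at $R$ under $\succ_1$. Indeed, both give mass 1 to the upper contour sets inside $\{f\}\times D_2$. Among the remaining upper contour sets, those whose only beverage is $a$ have mass 2 at $R'$ and at most 2 at $R$. All others have the full mass 3 at $R'$. By weak-sd-strategyproofness the two allocations are equal. Thus $\ell_1(b)=1$, and $\beta=1$ at $R$.

\emph{(5) The profile $R''$.} Since $\beta\le3/2$, we have $\ell_2(\{a,c\})>0$, and the absence of swaps gives $u_3(b)=0$. Hence
\[
\ell_1(b)+2\beta=3 .
\]
Agent 1 does not envy agent 2 on $D_1\times\{a,b\}$, and~\eqref{eq:lower} applies to agent 2 with $V=\{b,a\}$. Together these give
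\[
\ell_1(a)+\ell_1(b)=\ell_2(a)+\beta .
\]
If $\ell_1(b)=0$, then $\beta=3/2>\ell_1(a)$, contradicting the second equation. So $\ell_1(b)>0$, and the absence of swaps gives $\ell_2(a)=\ell_3(a)=0$. Next, $\ell_1(c)=2-\beta>0$, which in the same way gives $u_3(a)=0$. Hence $\ell_1(a)=1$, and the two equations yield $\beta=4/3$.

Agent 2 has mass $3/2>\beta$ of $h$, so she holds $(h,c)$. If she also held $(g,b)$, she could recombine the two into $(h,b)$ and $(g,c)$. By~\eqref{eq:ucs} this contradicts efficiency as in step (3). Her masses are therefore
\[
(f,a):1,\qquad(h,b):\tfrac43,\qquad(h,c):\tfrac16,\qquad(g,c):\tfrac12 .
\]
Evaluate these under $\succ_2$. The upper contour sets at $(h,b)$ and $(g,b)$ have mass $7/3$, against at most $1+1=2$ at $R$. Every other upper contour set has the largest mass that her foods allow, and her foods are the same at $R$. So agent 2 obtains a different and dominating allocation by reporting $\succ_2'$ at $R$, a contradiction.

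\emph{(6) More agents and types.} Give every agent $j\ge4$ a new food and a new beverage of her own, ranked first in an independent CP-net. In each further type, give all $n$ agents distinct favorite items, ranked first unconditionally. Agents 1--3 rank the new foods and beverages last, and use their second row for the new foods.

In each type, the agents now form groups. Each group has its own block of items, as large as the group, which it ranks first in every row. The mass that a group holds outside its block equals the mass of its block held by others. If it were positive, returning all blocks of this type to their groups would consist of improving flips. So in an efficient assignment, agents 1--3 hold only the nine original pairs, completed by their own favorites in the other types.

On these nine bundles, their upper contour sets restrict to exactly the sets used above. Indeed, a new food acts as the agent's worst original food, and a new beverage acts as the worst original beverage of the applicable row. Steps (1)--(5) therefore apply unchanged. \qed

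\paragraph{Proof of Theorem~\ref{thm:tps}.}
Consider one stage. Let $\tau_o$ be the time at which $o$ runs out, and put $\tau(V)=\max_{o\in V}\tau_o$, with $\tau(\emptyset)=0$. Let $q$ be an eater's consumption divided by its speed. Then $q(V)\le\tau(V)$ for every set $V$ of items, with equality for initial segments of the row that it uses. Thus $q(o)=\max\{0,\tau_o-\tau(A_o)\}$, where $A_o$ is the set of items ranked above $o$ in that row.

The following claim is a variant of the group strategyproofness theorem of Schulman and Vazirani~\cite[Theorem~7]{SV}, with non-bossiness added.

\begin{claim}\label{cl:group}
Suppose that a coalition of eaters of total speed 1 changes its rows, and that each member's new vector dominates its old vector in its true row. Then no eater's vector changes.
\end{claim}

\begin{proof}
Primes refer to the new run, and $A_o$ always refers to true rows. Suppose that $\tau'_o>\tau_o$ for some $o$, and choose such an $o$ with $\tau_o$ smallest. Take an eater with $q(o)>0$. The items of $A_o$ run out before $\tau_o$ in the old run, so $\tau'(A_o)\le\tau(A_o)$. If it is outside the coalition, then $q'(o)=\tau'_o-\tau'(A_o)>q(o)$. If it is a member, then $q'(A_o\cup\{o\})\ge\tau_o$ and $q'(A_o)\le\tau(A_o)$, so $q'(o)\ge q(o)$. The coalition consumes at most $\tau_o<1$ of $o$ in the old run, so some outsider has $q(o)>0$. The new run then uses more than one unit of $o$, which is impossible.

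Hence $\tau'\le\tau$. For a member and an initial segment $V$ of its true row, $q'(V)\le\tau'(V)\le\tau(V)=q(V)$. By dominance, $q'=q$ for all members.

Now suppose that $\tau'_o<\tau_o$ for some $o$, and choose such an $o$ with $\tau'_o$ smallest. An outsider with $q'(o)>0$ has $\tau(A_o)=\tau'(A_o)$, and so $q(o)>q'(o)$. Such an outsider exists because $\tau'_o<1$. The old run then uses more than one unit of $o$. Hence $\tau'=\tau$, and the outsiders' vectors are unchanged too.
\end{proof}

Let $L_j$ be the lexicographic extension of agent $j$'s CP-net. For a prefix $z$ of length $i-1$ and a nonempty initial segment $V$ of her row for $z$, let $W(z,V)$ consist of the bundles $x$ whose prefix precedes $z$ under $L_j$, or equals $z$ with $x_i\in V$. This is an upper contour set of $L_j$. Suppose that one vector dominates another under $L_j$, and that both give the same shares to prefixes of length $i-1$. Testing on the sets $W(z,V)$ shows that, for each $z$ with positive share, the first conditional distribution on $D_i$ dominates the second in her row for $z$.

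\emph{(1) Weak-sd-strategyproofness.} Suppose that a misreport gives $j$ a vector that dominates her truthful one under $L_j$. Assume inductively that the two runs agree, for all agents, before stage $i$. They then have the same eaters and speeds at stage $i$. By the observation above, $j$'s eaters satisfy the hypothesis of Claim~\ref{cl:group}. So the runs agree after stage $i$, and by induction the outputs are equal.

\emph{(2) sd-efficiency.} Let $Q$ dominate the output $P$ under every $L_j$, and assume inductively that $Q$ and $P$ agree on prefixes of length $i-1$. Then $Q$ redistributes $D_i$ among the eaters of stage $i$ so that each receives a dominating vector. An item that an eater prefers to one it consumes runs out strictly earlier. The proof of Lemma~\ref{lem:eff} does not use that the agents' totals are equal, so it applies to the eaters and shows that nothing is redistributed. By induction $Q=P$.

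Every upper contour set of $L_j$ is an upper set of $j$'s CP-net. So (1) and (2) also give the upper-set versions for ordered CP-nets.

\emph{(3) sd-envy-freeness.} Draw $t_1,\dots,t_p$ independently and uniformly from $[0,1)$, and form the box $\prod_i\{o\in D_i:\tau_o>t_i\}$. By construction, $P_j$ is the distribution of the bundle that $j$ picks from this box greedily, type by type. That bundle is her greatest in the box, under $L_j$ and, by the proof of Proposition~\ref{prop:width}, under her CP-net. Agent $k$ picks from the same box. So whenever $k$'s bundle lies in an upper set of $j$, so does $j$'s. \qed

\paragraph{Proof of Proposition~\ref{prop:linear}.}
Number the items of each type $0,\dots,n-1$. We write the first three coordinates of a bundle; the further coordinates of the bundles named here repeat the third. Let
\[
y=010,\quad y'=001,\quad b=100,\quad a=111,\quad c=222,\quad d=333 .
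\]
Put $T=\{y,y',a,b\}$ and $S=T\cup\{c,d\}$. Any two bundles of $T$ share an item, and every item numbered 0 or 1 lies in exactly two of them. Each agent $j\ge5$ ranks first the bundle whose items are all numbered $j-1$. Agents 1--4 rank $S$ first, as follows:
\[
\succ_1:\ y\,y'\,a\,b\,c\,d,\qquad
\succ_2:\ y\,y'\,b\,c\,a\,d,\qquad
\succ_3=\succ_4:\ y'\,y\,d\,c\,b\,a .
\]
Call this profile $R$. Let $R'$ and $R''$ arise when agent 1, respectively agent 2, reports an order starting $y\,y'\,b\,a\,c\,d$. Suppose that a mechanism has the three properties.

\emph{(1) Agents 1--4 hold only bundles of $S$.} At any of the three profiles, take prices from Lemma~\ref{lem:price}. Shift the prices of type 1 so that the cheapest bundle of $S$ costs 0. Any bundle outside $S$ held by agents 1--4 then has a negative price. Let $\mu(x)$ be their total share of $x$. Each other agent spends at most the price of her first bundle, so
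\begin{equation}\label{eq:value}
\sum_{x\in S}\mu(x)\pi(x)\ \ge\ \tfrac12\sum_{x\in T}\pi(x)+\pi(c)+\pi(d),
\end{equation}
with strict inequality if agents 1--4 hold a bundle outside $S$.

We prove the reverse inequality. It is clear if $\mu\le\frac12$ on $T$, since $\mu(c),\mu(d)\le1$. Otherwise some $x\in T$ has $\mu(x)=\frac12+\varepsilon$ with $\varepsilon>0$, and the other three have $\mu\le\frac12-\varepsilon$. It then suffices to find a bundle of $T$ that costs more than $x$. If $x\in\{a,b\}$, then $y$ does. If $x=y$, note that agents 1--4 have equal shares of $\{y,y'\}$ by envy-freeness, while $\mu(y)>\mu(y')$. So agent 3 or 4 holds $y$, and $y'$ costs more. The case $x=y'$ is symmetric.

Thus~\eqref{eq:value} is an equality and $\mu(S)=4$. Any two bundles of $T$ have total share at most 1. It follows that $\mu=\frac12$ on $T$ and $\mu(c)=\mu(d)=1$.

\emph{(2) The remaining problem.} Efficiency forbids mutually beneficial exchanges of bundles. So agents 1 and 2 each have $\frac14$ of $y$, and agents 3 and 4 each have $\frac14$ of $y'$. Multiply the other shares by 4. Each of the four agents then needs mass 3, and $a,b,c,d$ have masses $2,2,4,4$. Agents 3 and 4 need more than all of $d$, so agents 1 and 2 hold no $d$. These two need more than all of $a$ and $b$, so one of them holds $c$. Hence agents 3 and 4 hold no $b$.

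\emph{(3) The manipulations.} At $R'$, envy-freeness gives agents 1 and 2 mass 1 of $b$ each. If agent 1 held $c$, nobody else would hold $a$, and her total would exceed 3. So she has 2 of $a$ and 1 of $b$. Under $\succ_1$ this dominates whatever she receives at $R$, so she receives the same at $R$. Hence agent 2 has mass 1 of $b$ at $R$.

At $R''$, agents 1 and 2 have equal masses of $\{a,b\}$, at most 2, so both hold $c$. Then agents 3 and 4 hold no $a$, and both masses equal 2. By efficiency agent 2 has 2 of $b$, and hence 1 of $c$. Under $\succ_2$ this dominates her allocation at $R$ and differs from it, a contradiction. \qed

\end{document}
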